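# A sharp independence threshold in the nonstandard functional limit law for multivariate empirical increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(Z_i)_{i\ge1}$ be identically distributed random vectors in $\mathbb R^d$. Assume that their density $f$ is continuous and positive near a compact set $H$ which is the closure of its interior, and let $nh_n/\log n\to c>0$. For independent $Z_i$, Varron proved that the increments of the empirical distribution function over cubes of volume $h_n$ almost surely cover, and cluster to, Poisson entropy balls. We assume only that, for every $m$, any $\lfloor\kappa\log m\rfloor$ of the vectors $Z_m,Z_{m+1},\dots$ are independent. We find explicit inner and outer limit sets valid for all such sequences, and we construct one sequence that attains both along subsequences. When $cf\ge1$ on $H$, Varron's law holds for every such sequence if and only if $\kappa\ge4$, although its clustering half requires only $\kappa\ge2$. The main step is a construction that suppresses large fluctuations in all overlapping cubes at once.

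## 1. Introduction and statement of the results

We consider random vectors $(Z_i)_{i\ge1}$ in $\mathbb R^d$ with a common law $P$, positive bandwidths $(h_n)$ and a set $H$ of locations. Two assumptions are in force throughout.

- **(Hf)** On an open set $O$, the law $P$ has a continuous positive density $f$. The set $H\subset O$ is nonempty, compact and equal to the closure of its interior.
- **(Hh)** $nh_n/\log n\to c\in(0,\infty)$.

Let $\mathcal M$ be the set of finite Borel measures on $[0,1)^d$, with the distance given by $\|g\|:=\sup_s|g([0,s])|$, and let $\lambda$ be Lebesgue measure. The increment at $z\in H$ is the element of $\mathcal M$ defined by
$$\Delta_n(z)(A):=\frac{\#\{i\le n:\ Z_i\in z+h_n^{1/d}A\}}{cf(z)\log n}.$$
Write $h(u):=u\log u-u+1$, with $h(0)=1$. Put $I(g):=\int h(g')\,d\lambda$ if $g$ has a density $g'$, and $I(g):=\infty$ otherwise. The entropy balls are $\Gamma_a:=\{g:aI(g)\le1\}$.

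A functional limit law with limit sets $G=(G_a)_{a>0}$ consists of a covering statement and a clustering statement:
$$\begin{aligned}
&\text{(i)}&&\forall z\in H,\ \forall g\in G_{cf(z)},\quad \lim_n\ \inf_{z'\in H}\|\Delta_n(z')-g\|=0,\\
&\text{(ii)}&&\lim_n\ \sup_{z\in H}\ \inf_{g\in G_{cf(z)}}\|\Delta_n(z)-g\|=0.
\end{aligned}$$
Laws at this scale go back to Erdős and Rényi [7]. The following one was proved by Deheuvels and Mason [5] for uniform variables on $[0,1]$, and by Varron [14] in general.

**Theorem 1 (Varron).** *If the $Z_i$ are independent, $h_n\downarrow0$ and $nh_n\uparrow\infty$, then almost surely (i) and (ii) hold with $G=\Gamma$.*

In [14], $H$ is only required to have nonempty interior. The proof of (i) given there approximates points of $H$ by interior points, which explains our form of (Hf).

Our aim is to determine how much independence this law needs. A family is *$k$-wise independent* if every subfamily with at most $k$ members is independent. Fix $\kappa>0$ and consider the following assumption.

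- **(Hκ)** For every $m\ge1$, the family $(Z_i)_{i\ge m}$ is $\lfloor\kappa\log m\rfloor$-wise independent.

The condition is placed on the tails because a growing order of independence for the initial segments would force full independence.

For $t,u\ge0$, set
$$v_t(u):=\min\Big\{1,\sqrt{u+\sinh^2t}-\cosh t\Big\},\qquad \theta_t(u):=2v_t(u)^2+(u-2-2\cosh t)_+ .$$
In particular,
$$\theta_0(u)=2(\sqrt u-1)^2\ \text{ for }u\le4,\qquad \theta_0(u)=u-2\ \text{ for }u\ge4.$$
Put $\Theta_t(g):=\int\theta_t(g')\,d\lambda$, with $\Theta_t(g):=\infty$ if $g$ has no density. We shall see that $I=\int_0^\infty\Theta_t\,dt$. Define
$$J_a(g):=\int_0^\infty\min\{\kappa,\,a\Theta_t(g)\}\,dt,$$
$$\Gamma_a^-:=\{g\in\Gamma_a:\ 2a\Theta_0(g)\le\kappa\},\qquad \Gamma_a^+:=\{g:\ J_a(g)\le1\}.$$
Thus $\Gamma_a^-\subset\Gamma_a\subset\Gamma_a^+$.

**Theorem 2.** *Assume (Hf), (Hh) and (Hκ). Almost surely, (i) holds with $G=\Gamma^-$ and (ii) holds with $G=\Gamma^+$.*

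Our main result is that neither family can be improved.

**Theorem 3.** *Assume (Hf) and (Hh), and let $\kappa>0$. There exist a sequence $(Z_i)$ with common law $P$ satisfying (Hκ), and two deterministic subsequences of the integers, such that almost surely:*

- *along the first subsequence, both (i) and (ii) hold with $G=\Gamma^-$;*
- *along the second subsequence, both (i) and (ii) hold with $G=\Gamma^+$.*

In both theorems, the point $z'$ in (i) may be restricted to any neighbourhood of $z$.

To state the resulting thresholds, let $u_*\approx8.613$ be the larger root of $u=4\log u$, and put $a_*:=1/h(u_*)$. Let $u_a>1$ solve $h(u_a)=1/a$, and set
$$\kappa^*(a):=\begin{cases}a(u_a-2),&0<a\le a_*,\\ 2a+(1-a)/\log u_*,&a_*\le a\le1,\\ 2,&a\ge1.\end{cases}$$

**Corollary 1.** *Assume (Hf) and (Hh), and take $G=\Gamma$. Statement (i) holds almost surely for every sequence satisfying (Hκ) if and only if $\kappa\ge2\kappa^*(c\min_Hf)$. For statement (ii), the necessary and sufficient condition is $\kappa\ge\kappa^*(c\max_Hf)$. In particular, when $cf\ge1$ on $H$, the conclusion of Theorem 1 holds for all these sequences if and only if $\kappa\ge4$.*

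The constant $4$ already appears in the size of the largest hole. Given a sample of size $n$, let $V_n$ be the supremum of the volumes of the cubes $z+[0,r)^d$, $z\in H$, that contain no sample point. For independent uniform points, $nV_n/\log n\to1$ (see Janson [8]).

**Corollary 2.** *Assume (Hf) with $f\equiv1$ on $O$, and let $0<\kappa\le4$. For each $n$, take a $\lfloor\kappa\log n\rfloor$-wise independent sample of size $n$ from $P$. Then $\mathbb P(nV_n/\log n\ge\kappa/4-\epsilon)\to1$ for every $\epsilon>0$. The samples can be chosen so that $nV_n/\log n\to\kappa/4$ in probability.*

**Remark.** The closest earlier work concerns random bits. Schmidt, Siegel and Srinivasan [11] obtained Chernoff-type bounds at level $\delta$ from $O(\log(1/\delta))$-wise independence, and Bun and Steinke [4] showed that this order is necessary. These results suggest the scale $\log n$, but they do not determine the constants or the limit sets. Benjamini, Gurel-Gurevich and Peled [2] bounded atoms of $k$-wise independent laws by means of orthogonal polynomials; see also [10, 3]. We follow that method for part (ii) of Theorem 2.

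For the tribes function with disjoint blocks of length $m$, [2, Theorem 11] uses a second moment argument to show that $2m$-wise independence preserves the sharp threshold, with a lower bound of the same order. The doubling of independence by correlating disjoint blocks appears in [2, Lemma 22]. It also appears in a parity example of Sheshadri [12, Theorem 13], where the factor $2$ is shown to be necessary. Our mixture in §3.2 rests on the same principle. Here the cost $\theta_0$ of a fluctuation has to be identified, and the cubes overlap, so that no product construction is available.

The paper is organised as follows. In §2 we study the functionals above and prove several polynomial inequalities. In §3 we give two constructions for poissonised samples. Theorem 2 is proved in §4 and §5, Theorem 3 in §6, and the corollaries in §7.

## 2. Rate functions and polynomial inequalities

For $-1<v<1$, put
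$$b_v(\zeta):=\frac{1+v\zeta}{1+v/\zeta},$$
and put $b_1(\zeta):=\zeta$.

### 2.1 Approximations of $J_a$

**Lemma 2.1.** *The function $\theta_t(u)$ is continuous, nonincreasing in $t$ and convex in $u$. It vanishes only at $u=1$, and $\theta_t(u)\le C_Ue^{-2t}$ for $u\le U$. For $u>0$ and $v=v_t(u)$,*
$$\int_0^t\theta_s(u)\,ds=u\log b_v(e^t)-2v\sinh t. \tag{2.1}$$
*Moreover $\int_0^\infty\theta_s(u)\,ds=h(u)$ for all $u\ge0$.*

**Proof.** If $u\ge2+2\cosh t$, then $v=1$ and $\theta_t(u)=u-2\cosh t$. If $u\le2+2\cosh t$, then $\theta_t(u)=2v^2$ and
$$u=(1+ve^t)(1+ve^{-t}),\qquad v=\frac{u-1}{\sqrt{u+\sinh^2t}+\cosh t}. \tag{2.2}$$
These formulas give continuity, monotonicity, the zero set and the bound. The derivative $\partial_u\theta_t$ equals $1$ in the first range. In the second it equals $2v/(v+\cosh t)$, which increases with $u$ and is at most $1$. This proves convexity.

The right side of (2.1) vanishes at $t=0$. In the first range its derivative is $u-2\cosh t$. In the second range, (2.2) shows that its partial derivatives in $v$ and $t$ are $0$ and $2v^2$. This proves (2.1). For $u>0$, the last assertion follows because $ve^t\to u-1$ as $t\to\infty$. For $u=0$, use $\theta_t(0)=2e^{-2t}$. $\square$

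Let $\mathcal A_p$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^{-p}$. For $g\in\mathcal M$, let $g_p$ be the measure with density $g(A)/\lambda(A)$ on each $A\in\mathcal A_p$. We call $g$ a *step measure* if $g=g_p$ for some $p$. We also put $g^\alpha:=\lambda+\alpha(g-\lambda)$ for $0\le\alpha\le1$.

By inclusion–exclusion, $|\mu(A)-g(A)|\le2^d\|\mu-g\|$ for every box $A$. Conversely, if $g$ has a bounded density, enclosing $[0,s]$ between unions of dyadic cubes gives
$$\|\mu-g\|\le\sum_{A\in\mathcal A_p}|\mu(A)-g(A)|+d2^{-p}\sup g',\qquad\mu\in\mathcal M. \tag{2.3}$$

Consider the pairs $(z,g)$ where $z\in\operatorname{Int}H\cap\mathbb Q^d$ and $g$ is a step measure whose density takes positive rational values. Let $\mathcal D^+$ consist of those with $J_{cf(z)}(g)<1$. Let $\mathcal D^-$ consist of those with $cf(z)I(g)<1$ and $2cf(z)\Theta_0(g)<\kappa$. Both sets are countable.

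**Lemma 2.2.**

*(a) We have $J_a(g)=\sup_pJ_a(g_p)$. If this is finite, then $\|g_p-g\|\to0$, $\Theta_0(g)=\sup_p\Theta_0(g_p)$ and $I(g)=\sup_pI(g_p)<\infty$.*

*(b) If $J_a(g)\le1$ and $\alpha<1$, then $J_a(g^\alpha)<1$.*

*(c) Every pair $(z,g)$ with $z\in H$ and $g\in\Gamma^\pm_{cf(z)}$ is a limit of elements of $\mathcal D^\pm$.*

**Proof.** (a) By Jensen's inequality, $\Theta_t(g_p)$ is nondecreasing in $p$ and at most $\Theta_t(g)$. Suppose that $J_a(g_p)\le M$ for all $p$. Monotonicity in $t$ forces $a\Theta_t(g_p)<\kappa$ for $t>M/\kappa$. As $\theta_0(u)\le u+2$, we get
$$I(g_p)\le\frac M\kappa\big(g([0,1)^d)+2\big)+\frac Ma .$$
The martingale $(g_p')$ is therefore uniformly integrable. It converges almost everywhere and in $L^1$ to a density of $g$. Fatou's lemma gives $\Theta_t(g_p)\uparrow\Theta_t(g)$, and monotone convergence concludes.

(b) We may assume $g\ne\lambda$. Convexity gives $\Theta_t(g^\alpha)\le\alpha\Theta_t(g)$, and $0<a\Theta_t(g)<\kappa$ for all large $t$.

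(c) Replace $g$ by $(g_p)^\alpha$, which has a positive density and satisfies the strict inequalities. By Lemma 2.1, the functionals are continuous in $a$ and in the values of a step density. We can therefore perturb these values and $z$. $\square$

Part (a) also shows that $\{(a,g):g\in G_a\}$ is closed in $(0,\infty)\times\mathcal M$ for $G=\Gamma,\Gamma^-,\Gamma^+$.

### 2.2 Polynomials of Poisson variables

Let $\pi_L$ be the Poisson law with mean $L$ on $\mathbb N=\{0,1,\dots\}$. We write $\pi_L(Q)$ for expectations and $(x)_j:=x(x-1)\cdots(x-j+1)$. By Stirling's formula,
$$\log\pi_L(x)=-Lh(x/L)+O(\log L) \tag{2.4}$$
uniformly for bounded $x/L$. A *polynomial density* is a polynomial $Q$ with $Q\ge0$ on $\mathbb N$ and $\pi_L(Q)=1$. For $m\in\mathbb N$, its *shift* $(x)_mL^{-m}Q(x-m)$ is the polynomial density of the law $Q\pi_L$ translated by $m$.

The monic Charlier polynomials $C_j$ are orthogonal for $\pi_L$ and satisfy (see [13, §2.81])
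$$\sum_jC_j(x)\frac{v^j}{j!}=(1+v)^xe^{-Lv},\qquad C_{j+1}=(x-j-L)C_j-LjC_{j-1}.$$
The polynomials $q_j:=C_j/\sqrt{L^jj!}$ are orthonormal.

**Lemma 2.3.** *Fix $u\ge0$ and $\epsilon>0$. For large $L$ there is a polynomial density $Q$ of degree at most $L(\theta_0(u)+\epsilon)$ such that $\pi_L\big(Q(x)(x-Lu)^4\big)$ is $O(L^2)$ if $u>0$, and $O(L^{-2})$ if $u=0$.*

**Proof.** Let $u\le4$ and $v:=\sqrt u-1$. The function $\psi(x):=u^{x/2}e^{-L(u-1)/2}$, with $0^0=1$, satisfies $\psi^2\pi_L=\pi_{Lu}$. By the generating function, $\psi=\sum_jc_jq_j$ with $c_j^2=\pi_{Lv^2}(j)$. Let $\psi_m$ be the partial sum up to $m:=\lfloor L(v^2+\epsilon/2)\rfloor$.

The recurrence gives $\|(x-Lu)^2q_j\|_2\le C(L+j)^2$. Poisson tail bounds show that $\sum_{j>m}|c_j|(L+j)^2$ is exponentially small in $L$. Hence $\psi-\psi_m$ and $(x-Lu)^2(\psi-\psi_m)$ are exponentially small in $L^2(\pi_L)$. The fourth central moment of $\pi_{Lu}$ is $3(Lu)^2+Lu$, so $Q:=\psi_m^2/\|\psi_m\|_2^2$ works.

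For $u>4$, shift the polynomial obtained for $u=4$ by $\lfloor L(u-4)\rfloor$. $\square$

**Lemma 2.4.** *Fix $U$. For $t\ge0$ and an integer $x=Lu$ with $0\le u\le U$, there is a polynomial density $Q$ of degree at most $L\theta_t(u)+1$ such that, uniformly in $t$ and $x$,*
$$\log Q(x)\ge L\int_0^\infty\theta_{s\vee t}(u)\,ds-o(L).$$

**Proof.** The case $u=1$ is trivial. Put $\bar u:=2+2\cosh t$, and suppose first that $u\le\bar u$.

Fix $s\ge t$, and set $v:=v_s(u)$ and $y:=ve^s\ge-1$. By (2.2), $y=u-1-v^2(1+1/y)$. The ratios $y_j:=C_{j+1}(x)/(LC_j(x))$ satisfy
$$y_0=u-1,\qquad y_j=u-1-\frac jL\Big(1+\frac1{y_{j-1}}\Big).$$
For $j\le Lv^2$, induction gives $y_j\ge y$ if $y>0$. If $y<0$, it gives $y_j\le y$, because $1+1/y\le0$. Thus, for $1\le j\le Lv_s(u)^2$,
$$\frac{q_j(x)^2}{q_{j-1}(x)^2}=\frac{Ly_{j-1}^2}{j}\ge e^{2s}.$$
Take $Q:=q_m^2$ with $m:=\lfloor Lv_t(u)^2\rfloor$. Using for each $j\le m$ the largest permitted $s$, we obtain
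$$\log Q(x)\ge2\int_0^\infty\big\lfloor Lv_{s\vee t}(u)^2\big\rfloor\,ds\ge L\int_0^\infty\theta_{s\vee t}(u)\,ds-O(\log L).$$

If $u>\bar u$, take the polynomial $Q_1$ attached to $x_1:=\lfloor L\bar u\rfloor$ and shift it by $x-x_1$. The degree is at most $2L+L(u-\bar u)+1=L\theta_t(u)+1$, and $Q(x)\pi_L(x)=Q_1(x_1)\pi_L(x_1)$. The quantity
$$h(u)-\int_0^\infty\theta_{s\vee t}(u)\,ds=\int_0^t\big(\theta_s(u)-\theta_t(u)\big)\,ds$$
is constant on $u\ge\bar u$. Since $t$ is bounded in this case, (2.4) and uniform continuity conclude the proof. $\square$

**Lemma 2.5.** *Let $\pi=\bigotimes_i\pi_{L_i}$ be a finite product, let $v_i\in(-1,1]$ and $k\in\mathbb N$, and put*
$$\Phi_\zeta(x):=\zeta^{-k}\prod_ib_{v_i}(\zeta)^{x_i}\,e^{-L_iv_i(\zeta-1/\zeta)}.$$
*Then $|\Phi_\zeta|\equiv1$ when $|\zeta|=1$. For every polynomial $Q$ of total degree at most $k$, the function $\zeta\mapsto\pi(Q\Phi_\zeta)$ is bounded and holomorphic on $\{|\zeta|\ge1\}$.*

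**Proof.** On the unit circle, $|b_v|=1$ and $\zeta-1/\zeta$ is imaginary. For $Q=\prod_i(x_i)_{j_i}$,
$$\pi(Q\Phi_\zeta)=\zeta^{-k}\prod_i\big(L_ib_{v_i}(\zeta)\big)^{j_i}\exp\Big(L_i\big(b_{v_i}(\zeta)-v_i\zeta-1+v_i/\zeta\big)\Big).$$
This is bounded when $\sum j_i\le k$, because $b_v(\zeta)-v\zeta$ is bounded on $\{|\zeta|\ge1\}$. $\square$

The next lemma is the converse of Lemma 2.3. It is the dual form of a discrete restricted range inequality, in the spirit of Mhaskar and Saff [9].

**Lemma 2.6.** *Fix $R,\epsilon,\eta>0$, and let $L$ be large enough. For every $r\in(0,R]$ and every $S\subset\{x\in\mathbb N:\theta_0(x/L)>r+\epsilon\}$, there is $\phi:\mathbb N\to\mathbb R$ such that $\phi=1$ on $S$, $|\phi|\le\eta$ off $S$, and $\pi_L(\phi Q)=0$ for all polynomials $Q$ of degree at most $rL$.*

**Proof.** Write $\{\theta_0\le r\}=[u_-,u_+]$. Let $\deg Q\le rL$ and $\pi_L(|Q|)=1$, and put $\Psi(w):=\sum_xQ(x)\pi_L(x)w^x$. Take $v:=\min\{1,\sqrt{r/2}\}$. For $\zeta=e^{t+is}$ with $t\ge0$, and $w=b_v(\zeta)$, Lemma 2.5 and the maximum principle give
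$$\log|\Psi(w)|\le L(rt+2v\cos s\sinh t). \tag{2.5}$$

Suppose first that $r<2$, so that $u_\pm=(1\pm v)^2$. Every $w\in\mathbb C$ is of the form $b_v(\zeta)$ with $|\zeta|\ge1$. Indeed, the roots of $\zeta(1+v\zeta)=w(\zeta+v)$ have product $-w$, which settles the case $|w|\ge1$. If $|w|<1$, Rouché's theorem shows that only one root lies in the unit disc. Next,
$$\tfrac12(|w|^2-1)\,|1+v/\zeta|^2=v^2\sinh2t+2v\cos s\sinh t\ \ge\ rt+2v\cos s\sinh t.$$
Since $u_-\le|1+v/\zeta|^2\le u_+$, we obtain
$$\log|\Psi(w)|\le\tfrac12Lu_\pm(|w|^2-1), \tag{2.6}$$
with $u_+$ for $|w|\ge1$ and $u_-$ for $|w|\le1$.

If $r\ge2$, then $u_-=0$, $u_+=r+2$ and $w=\zeta$. Only $|w|\ge1$ is needed. There (2.6) follows from (2.5) and $t\le\sinh t\le(e^{2t}-1)/2$.

Now let $u=x/L\notin[u_-,u_+]$, and let $u_\pm$ be the nearer endpoint. Cauchy's inequality on the circle $|w|^2=u/u_\pm$, together with $h(y)\ge(\sqrt y-1)^2$, yields
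$$|Q(x)|\pi_L(x)\le\exp\big(-\tfrac12Lu_\pm h(u/u_\pm)\big)\le\exp\big(-\tfrac12L(\sqrt u-\sqrt{u_\pm})^2\big).$$
As $\theta_0$ is uniformly continuous, the points $x/L$ with $x\in S$ stay a fixed distance away from $[u_-,u_+]$. Hence $\pi_L(|Q|1_S)\to0$ uniformly. For large $L$ it follows that
$$|\pi_L(Q1_S)|\le\eta\,\pi_L(|Q|1_{S^c})\qquad\text{whenever }\deg Q\le rL.$$
By the Hahn–Banach theorem, the functional $Q1_{S^c}\mapsto-\pi_L(Q1_S)$ is represented by a function on $S^c$ bounded by $\eta$. Extend that function by $1$ on $S$. $\square$

Finally, we compare counts with Poisson variables. For a vector $x$ of counts we write $|x|:=\sum_ix_i$.

**Lemma 2.7.** *Let $N$ be the vector of counts of a $k$-wise independent sample of size $m$ from $P$ in finitely many disjoint sets $B_i$. Assume that $\beta:=\sum_iP(B_i)=O(\log m/m)$, and let $\pi:=\bigotimes_i\pi_{mP(B_i)}$. There is a function $\rho\ge0$ such that $\mathbb EQ(N)=\pi(Q\rho)$ whenever $\deg Q\le k$. It satisfies $\rho\le1+O(\log^2m/m)$ everywhere, and $\rho\ge1-O(\log^2m/m)$ for $|x|=O(\log m)$.*

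**Proof.** The variable $Q(N)$ is a sum of functions of at most $k$ sample points, so its mean is the same as under independence. Let $\rho$ be the ratio of the multinomial and Poisson probabilities. With $y=|x|$, it vanishes for $y>m$ and otherwise equals $(m)_ym^{-y}(1-\beta)^{m-y}e^{m\beta}$. For large $m$,
$$(1-y^2/m)\,e^{-m\beta^2}\le\rho\le\exp\Big(\beta y-\frac{y(y-1)}{2m}\Big)\le\exp\Big(\frac m2\Big(\beta+\frac1{2m}\Big)^2\Big).\qquad\square$$

## 3. Two constructions for poissonised samples

In this section $n\to\infty$ and $k:=\lfloor\kappa\log n\rfloor$. We are given a set $V$ of $O(n/\log n)$ sites and means $L_i\asymp\log n$, uniformly in $i\in V$. Put $\pi:=\bigotimes_{i\in V}\pi_{L_i}$. A probability density $F=F_n$ with respect to $\pi$ is *admissible* if
$$\pi(FQ)=\pi(Q)\ \text{ whenever }\deg Q\le k,\qquad\text{and}\qquad\log\pi(F^2)=O(n/\log n).$$
We denote by $X$ a random vector with law $F\pi$.

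### 3.1 A preliminary lemma

The first construction uses signed measures. We shall obtain its positivity from Dobrushin's induction for polymer models [6].

**Lemma 3.1.** *Let $E$ be a finite set and $\ell^0\in E^V$. Let $w$ be a finite product of functions $E^V\to[0,K]$, each of which is at least $1$ at $\ell^0$. Assume that each factor involves at most $D$ sites, and that each site is involved in at most $D$ factors. There is $\eta_0(D,K)>0$ such that*
$$\int w\ d\bigotimes_{i\in V}\big(\delta_{\ell_i^0}+\tau_i\big)>0$$
*for all signed measures $\tau_i$ on $E$ of total variation at most $\eta_0$.*

**Proof.** For $S\subset V$, let $\omega(S)$ be the integral of $w/w(\ell^0)$ against $\tau_i$ for $i\in S$ and $\delta_{\ell^0_i}$ for $i\notin S$. Then $|\omega(S)|\le(K^D\eta_0)^{|S|}$. Join two sites when they are involved in a common factor. This graph has degree at most $D^2$, and $\omega$ is multiplicative over connected components.

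Put $\Xi(A):=\sum_{S\subset A}\omega(S)$, so that $\Xi(\emptyset)=1$ and our integral equals $w(\ell^0)\Xi(V)$. We prove by induction on $|A|$ that $\Xi(A)\ge\frac12\Xi(A\setminus\{i\})>0$ for every $i\in A$. We have
$$\Xi(A)=\Xi(A\setminus\{i\})+\sum_C\omega(C)\,\Xi(A\setminus\overline C),$$
where $C$ runs over the connected subsets of $A$ containing $i$, and $\overline C$ consists of $C$ and its neighbours. The induction hypothesis gives
$$0<\Xi(A\setminus\overline C)\le2^{(D^2+1)|C|}\,\Xi(A\setminus\{i\}).$$
There are at most $D^{4s}$ sets $C$ of size $s$, as one sees by walking around a spanning tree. It is therefore enough that $\sum_{s\ge1}(D^42^{D^2+1}K^D\eta_0)^s\le1/2$. $\square$

### 3.2 Suppressing fluctuations in overlapping windows

**Proposition 3.2.** *Fix $D$ and $\epsilon\in(0,1)$. Let $\mathcal W$ be a family of nonempty subsets of $V$, called windows. Assume that each window has at most $D$ sites and that each site lies in at most $D$ windows. For large $n$, there is an admissible $F$ such that, with probability at least $1-\epsilon$,*
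$$\max_{W\in\mathcal W}\ \sum_{i\in W}L_i\,\theta_0(X_i/L_i)\le(\kappa/2+\epsilon)\log n. \tag{3.1}$$

**Proof.** *Step 1: signed levels.* Put $\gamma:=\epsilon/(2D)$, fix an integer $M$ with $M\gamma>\kappa/2$, and let $E:=\{0,\dots,M\}$. For $1\le j\le M$, set
$$S_{i,j}:=\{x\in\mathbb N:\ L_i\theta_0(x/L_i)>(j+1)\gamma\log n\}.$$
Lemma 2.6 provides functions $\phi_{i,j}$ that equal $1$ on $S_{i,j}$, are uniformly $o(1)$ off $S_{i,j}$, and are $\pi_{L_i}$-orthogonal to the polynomials of degree at most $j\gamma\log n$. Put $\phi_{i,0}:=1$, $\phi_{i,M+1}:=0$ and
$$\sigma_i(x,j):=\phi_{i,j}(x)-\phi_{i,j+1}(x),\qquad j\in E.$$
Let $\ell_i^0(x)$ be the largest $j$ with $x\in S_{i,j}$, or $0$ if there is none. As the sets $S_{i,j}$ decrease in $j$, we have the following properties.

- **(a)** $\sum_j\sigma_i(x,j)=1$ and $\pi_{L_i}(\sigma_i(\cdot,0))=1$.
- **(b)** For $j\ge1$, $\sigma_i(\cdot,j)$ is orthogonal to the polynomials of degree at most $j\gamma\log n$.
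- **(c)** The signed measure $\sigma_i(x,\cdot)$ is supported on $\{j\ge\ell_i^0(x)\}$. It differs from $\delta_{\ell_i^0(x)}$ by $o(1)$ in total variation, uniformly in $i$ and $x$.

For $x\in\mathbb N^V$ and $\ell\in E^V$, write $\sigma(x,\ell):=\prod_i\sigma_i(x_i,\ell_i)$ and $\ell^0(x):=(\ell_i^0(x_i))_{i\in V}$.

*Step 2: the density.* Call a window $W$ *heavy* for $\ell$ if $\gamma\sum_{i\in W}\ell_i>\kappa/2$. Fix an order on $\mathcal W$. Call a heavy window a *leader* if it precedes every other heavy window that meets it. Let $\Lambda(\ell)$ be the number of leaders. Distinct leaders are disjoint, and $\Lambda(\ell)=0$ exactly when no window is heavy. Define
$$F_0(x):=\sum_\ell1_{\{\Lambda(\ell)=0\}}\,\sigma(x,\ell),\qquad F_1(x):=\sum_\ell\epsilon^{-\Lambda(\ell)}\sigma(x,\ell),$$
$$F:=(1-\epsilon)F_0+\epsilon F_1.$$

*Step 3: moments.* The coefficient $(1-\epsilon)1_{\{\Lambda=0\}}+\epsilon^{1-\Lambda}$ equals $1$ both for $\Lambda=0$ and for $\Lambda=1$. By (a), $F-1$ is therefore a linear combination of functions $\sigma(\cdot,\ell)$ with $\Lambda(\ell)\ge2$. Such an $\ell$ has two disjoint heavy windows, so that $\sum_i\ell_i\gamma\log n>k$.

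Consider a monomial $\prod_ix_i^{d_i}$ of degree at most $k$. There must be a site with $\ell_i\ge1$ and $d_i\le\ell_i\gamma\log n$. By (b), the monomial is orthogonal to $\sigma(\cdot,\ell)$. Hence $F\pi$ and $\pi$ have the same moments up to order $k$. In addition, (a) and (b) give $\pi(F_0)=1$.

*Step 4: positivity.* The weight $\epsilon^{-\Lambda}$ is a product over the windows of factors equal to $1$ or $1/\epsilon$. Each factor involves at most $D^3$ sites, and each site is involved in at most $D^3$ factors. By (c) and Lemma 3.1, $F_1>0$ everywhere for large $n$.

If some window is heavy for $\ell^0(x)$, it is heavy for every $\ell\ge\ell^0(x)$, and (c) gives $F_0(x)=0$. Otherwise Lemma 3.1 applies to the factors $1_{\{W\text{ is not heavy}\}}$ and gives $F_0(x)>0$.

Thus $F\ge0$. Also $F\le\epsilon^{-D|V|}2^{|V|}$ by (c), so $F$ is admissible.

*Step 5: conclusion.* The probability measure $F_0\pi$ is carried by the event that no window is heavy for $\ell^0(X)$. This event therefore has probability at least $1-\epsilon$ under $F\pi$. On it, every site of a window has $\ell_i^0<M$, and so
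$$L_i\theta_0(X_i/L_i)\le(\ell_i^0+2)\gamma\log n.$$
Summing over $i\in W$ gives (3.1). $\square$

### 3.3 Planting fluctuations

**Proposition 3.3.** *Let $V$ be partitioned into $O(n/\log^2n)$ windows of bounded size. Attach a number $t_W$ to each window and a number $u_i$ to each site, all taken from a fixed finite subset of $(0,\infty)$. There is an admissible $F$ under which the windows are independent and, uniformly in $W$,*
$$\log\mathbb P\big(X_i=\lfloor L_iu_i\rfloor\text{ for all }i\in W\big)\ge-kt_W-\sum_{i\in W}L_i\int_{t_W}^\infty\theta_s(u_i)\,ds-o(\log n).$$

**Proof.** Fix $W$ and write $t=t_W$. Take the functions $\Phi_\zeta$ of Lemma 2.5 on the sites of $W$, with $v_i:=v_t(u_i)$. Let $\nu$ be the harmonic measure on the unit circle, seen from the point $e^t$ of its exterior. Set
$$F_W:=1+\Phi_{e^t}-\operatorname{Re}\int\Phi_\zeta\,\nu(d\zeta).$$
By Lemma 2.5 and the Poisson integral formula, $F_W-1$ is orthogonal to the polynomials of degree at most $k$. Moreover
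$$0<\Phi_{e^t}\le F_W\le2+\Phi_{e^t},\qquad\pi(\Phi_{e^t}^2)\le n^{O(1)}.$$
Hence $F:=\prod_WF_W$ is admissible. The lower bound follows from $F_W\ge\Phi_{e^t}$, (2.4) and Lemma 2.1. $\square$

### 3.4 Return to a sample of size $n$

**Lemma 3.4.** *Let $B_i$, $i\in V$, be disjoint Borel subsets of a fixed compact subset of $O$, with $P(B_i)\asymp\log n/n$. Put $\delta_n:=(\log n)^{-1/4}$ and $L_i:=(1-\delta_n)nP(B_i)$, and let $F$ be admissible. Then $X$ can be coupled with a $k$-wise independent sample of size $n$ from $P$, whose counts $N_i$ in the sets $B_i$ satisfy $\max_i|N_i-X_i|/\log n\to0$ in probability.*

**Proof.** Let $B_0$ be the complement of $\bigcup_{i\in V} B_i$, and write $\beta_i:=P(B_i)$. By (Hf), $\beta_0$ is bounded below, so all the $\beta_i$ exceed $1/n$ for large $n$. Adjoin to $X$, and to $\pi$, an independent Poisson coordinate $X_0$ with mean $(1-\delta_n)n\beta_0$. Then
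$$\pi\big(|x|\notin[(1-2\delta_n)n,\,n]\big)\le2e^{-n\delta_n^2/2}. \tag{3.2}$$

*Step 1: almost independent labels.* If $|X|\le n$, take $X_i$ copies of each label $i$, add $n-|X|$ independent labels with law $\beta$, and permute the $n$ labels uniformly. If $|X|>n$, take $n$ independent labels with law $\beta$. The resulting law is exchangeable. It equals $\beta^{\otimes n}$ when $F=1$.

Let $w=(w_1,\dots,w_j)$ be a word with $j\le k$, and put $\beta_w:=\prod_l\beta_{w_l}$. Given $X=x$ with $|x|\le n$, the first $j$ labels spell $w$ with probability
$$R_w(x)=\frac1{(n)_j}\sum_{S\subset\{1,\dots,j\}}(n-|x|)_{j-|S|}\prod_{l\notin S}\beta_{w_l}\prod_i(x_i)_{\#\{l\in S:\,w_l=i\}}.$$
This is a polynomial of degree at most $k$, whose $L^4(\pi)$ norm is at most $\exp(O(\log^2n))$. Since $\pi((F-1)R_w)=0$, the probability of spelling $w$ differs from $\beta_w$ by
$$\pi\big((F-1)(\beta_w-R_w)1_{\{|x|>n\}}\big).$$
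By Hölder's inequality, admissibility and (3.2), this is at most $e^{-\sqrt n}$ in absolute value for large $n$.

*Step 2: exact independence.* We correct the law as in [1]. Let $\Psi$ be its density with respect to $\beta^{\otimes n}$. For $S\subset\{1,\dots,n\}$, let
$$\Psi_S:=\sum_{T\subset S}(-1)^{|S\setminus T|}\,\mathbb E_{\beta^{\otimes n}}\big[\Psi\mid\text{labels in }T\big]$$
be its Hoeffding component. By Step 1, $\|\Psi_S\|_\infty\le(2n)^ke^{-\sqrt n}$ for $1\le|S|\le k$. The sum $\Psi^*$ of these components therefore satisfies $\eta:=\|\Psi^*\|_\infty\to0$.

The density $(\Psi-\Psi^*+\eta)/(1+\eta)$ has no components of orders $1,\dots,k$, so it makes the labels $k$-wise independent with law $\beta$. It is at least $\Psi/(1+\eta)$, so the two label sequences can be coupled to agree with probability $1-o(1)$. Replacing each label $i$, independently, by a point with law $P(\cdot\mid B_i)$ gives the sample.

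*Step 3: the added labels.* By (3.2) and the Cauchy–Schwarz inequality, $0\le n-|X|\le2\delta_nn$ with probability $1-o(1)$. In that case, a given $i\in V$ is added more than $\epsilon\log n$ times with conditional probability at most $(C\delta_n/\epsilon)^{\epsilon\log n}=o(1/n)$. A union bound concludes the proof. $\square$

## 4. Proof of part (i) of Theorem 2

We use blocks along $n_j:=\lfloor\exp(j^{2/3})\rfloor$. Note that $n_{j+1}/n_j\to1$ and $\sum_j(\log n_j)^{-2}<\infty$. Put $r_j:=h_{n_j}^{1/d}$ and $\mathcal I_j:=\{i:\ n_j/\log n_j<i\le n_j\}$. By (Hκ), the family $(Z_i)_{i\in\mathcal I_j}$ is $k_j$-wise independent with $k_j\sim\kappa\log n_j$. Define $\widetilde\Delta_j(z)$ as $\Delta_{n_j}(z)$, but counting only the indices in $\mathcal I_j$.

**Lemma 4.1.** *Under (Hκ), the following hold almost surely.*

*(a) As $j\to\infty$, $\|\Delta_n(z)-\widetilde\Delta_j(z')\|\to0$ uniformly over $n_j\le n\le n_{j+1}$ and $z,z'\in H$ with $|z-z'|\le r_j/\log n_j$.*

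*(b) Every sequence $(\Delta_n(z_n))$ with $z_n\in H$ is relatively compact in $\mathcal M$.*

**Proof.** If $(Z_i)_{i\in\mathcal I}$ is $l$-wise independent, then
$$\mathbb P\big(\#\{i\in\mathcal I:Z_i\in B\}\ge l\big)\le\big(e|\mathcal I|P(B)/l\big)^l. \tag{4.1}$$
Fix a compact neighbourhood of $H$ in $O$. Call a box in this neighbourhood a *$\delta$-slab* if all its sides are at most $4r_j$ and one of them is at most $\delta r_j$. Each $\delta$-slab lies in one of $O(n_j)$ fixed boxes of probability at most $C\delta\log n_j/n_j$, where $C$ does not depend on $\delta$.

Let $0<\epsilon<\kappa/3$. We apply (4.1) and a union bound over these boxes in three cases:

- $\mathcal I=\mathcal I_j$, $l=\lceil\epsilon\log n_j\rceil$, and $\delta$ small enough in terms of $\epsilon$;
- $\mathcal I=\{i:\sqrt{n_j}<i\le n_{j+1}\}\setminus\mathcal I_j$, which has $o(n_j)$ elements, with the same $l$ and $\delta=4$;
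- $\mathcal I=\{i:e^{3/\kappa}\le i\le\sqrt{n_j}\}$, $l=3$ and $\delta=4$.

Each bound is $O(n_j^{-1/3})$, hence summable. So, almost surely for large $j$, every $\delta$-slab contains at most $\epsilon\log n_j$ points indexed by $\mathcal I_j$. The other indices up to $n_{j+1}$ contribute $o(\log n_j)$ points to any cube of side $4r_j$ near $H$. In particular, the total masses of the increments are bounded.

The boxes $z+h_n^{1/d}[0,s]$ and $z'+r_j[0,s]$ eventually differ by at most $2d$ $\delta$-slabs, and the two normalisations are asymptotically equal. This proves (a).

For (b), extract a weakly convergent subsequence on $[0,1]^d$. By the slab bound, its limit charges no hyperplane $\{s_i=\text{const}\}$. The limit thus belongs to $\mathcal M$ and has a continuous distribution function, so the distribution functions converge uniformly. $\square$

**Proposition 4.2.** *Let $z\in\operatorname{Int}H$ and $a:=cf(z)$. Let $g$ have density $u_A\ge0$ on each $A\in\mathcal A_p$, with $aI(g)<1$ and $2a\Theta_0(g)<\kappa$. Consider $k$-wise independent samples of size $m\to\infty$ from $P$, with $k\sim\kappa\log m$, and write $N(B)$ for their counts. Let $mr^d/\log m\to c$. For every $\epsilon>0$ and every neighbourhood $U\subset H$ of $z$, with probability $1-O(\log^{-2}m)$ there is $z'\in U$ such that*
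$$\Big|\frac{N(z'+rA)}{mP(z'+rA)}-u_A\Big|\le\epsilon u_A\qquad\text{for all }A\in\mathcal A_p. \tag{4.2}$$

**Proof.** We may shrink $\epsilon$ and $U$. Choose $M\asymp m/\log m$ disjoint cubes $z_l+[0,r)^d$ in $U$, and let $E_l$ be the event (4.2) with $z'=z_l$. For large $m$, the means $L_{l,A}:=mP(z_l+rA)$ equal $a\lambda(A)\log m$ up to a factor that is as close to $1$ as we wish.

Let $Q_l$ be the product over $A$ of the polynomials of Lemma 2.3 for $(L_{l,A},u_A)$, evaluated at the counts $N_{l,A}:=N(z_l+rA)$. As $2a\Theta_0(g)<\kappa$, we can arrange that $2\deg Q_l+4\le k$. Put $\xi_l:=Q_l1_{E_l}$. The indicator of $E_l^c$ is at most
$$R_l:=\sum_{A:\,u_A>0}\Big(\frac{N_{l,A}-L_{l,A}u_A}{\epsilon L_{l,A}u_A}\Big)^4+\sum_{A:\,u_A=0}N_{l,A}^4 .$$
Lemmas 2.3 and 2.7 give $\mathbb E(Q_lR_l)=O(\log^{-2}m)$ and $\mathbb EQ_l=1+O(\log^{-2}m)$. Hence
$$\mathbb E\xi_l=1+O(\log^{-2}m).$$
For $l\ne l'$, the nonnegativity of the polynomials and Lemma 2.7 give
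$$\mathbb E(\xi_l\xi_{l'})\le\mathbb E(Q_lQ_{l'})\le1+O(\log^2m/m).$$
A polynomial density is at most $1/\pi_L$ pointwise. Since $aI(g)<1$, (2.4) shows that $\xi_l\le m^{1-\delta}$ for some $\delta>0$, once $\epsilon$ and $U$ are small. Thus $\mathbb E\xi_l^2\le2m^{1-\delta}$. Combining the three estimates,
$$\mathbb P\Big(\bigcap_lE_l^c\Big)\le\mathbb E\Big(1-\frac1M\sum_l\xi_l\Big)^2=O(\log^{-2}m).\qquad\square$$

Now fix $(z,g)\in\mathcal D^-$, and apply Proposition 4.2 to $(Z_i)_{i\in\mathcal I_j}$ with $r=r_j$. The failure probabilities are summable in $j$. We may take $p$ arbitrarily large, and $\epsilon$ and $U$ arbitrarily small. By the Borel–Cantelli lemma, (2.3) and Lemma 4.1(a), almost surely
$$\inf_{z'\in H}\big(|z'-z|+\|\Delta_n(z')-g\|\big)\to0.$$
Since $\mathcal D^-$ is countable, Lemma 2.2(c) completes the proof of part (i). $\square$

## 5. Proof of part (ii) of Theorem 2

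Let $H_j\subset H$ be an $(r_j/\log n_j)$-net of $H$ with $n_j^{1+o(1)}$ points. Fix $p$. For $z\in H_j$, put $a:=cf(z)$, and let $N$ be the vector of counts of $(Z_i)_{i\in\mathcal I_j}$ in the sets $z+r_jA$, $A\in\mathcal A_p$. Their means are $L_A=(1+o(1))a\lambda(A)\log n_j$. All the estimates below are uniform in $z$.

We have $\mathbb E(|N|)_{k_j}\le(\sum_AL_A)^{k_j}$. Markov's inequality therefore gives $\mathbb P(|N|>C\log n_j)\le n_j^{-3}$ for a large constant $C$.

Consider a value $x$ with $|x|\le C\log n_j$. Put
$$\Sigma(s):=\sum_AL_A\theta_s(x_A/L_A),\qquad k':=k_j-2^{pd},$$
and let $t\ge0$ be the smallest number with $\Sigma(t)\le k'$. Then $\Sigma(s\vee t)=\min\{k',\Sigma(s)\}$. Let $Q$ be the product of the polynomials of Lemma 2.4 for $(L_A,x_A,t)$. Its degree is at most $k_j$, so Lemma 2.7 yields
$$\mathbb P(N=x)\le\frac{\mathbb EQ(N)}{Q(x)}\le\exp\Big(-\int_0^\infty\min\{k',\Sigma(s)\}\,ds+o(\log n_j)\Big).$$
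By the continuity and exponential decay in Lemma 2.1, the integral equals $\big(J_a(\widetilde\Delta_j(z)_p)+o(1)\big)\log n_j$ on $\{N=x\}$, uniformly in $x$. There are only $n_j^{o(1)}$ such values $x$. Hence, for $\epsilon\in(0,1)$ and large $j$,
$$\mathbb P\big(J_{cf(z)}(\widetilde\Delta_j(z)_p)>1+2\epsilon\big)\le n_j^{-1-\epsilon}.$$
By a union bound and the Borel–Cantelli lemma, almost surely for every $p$,
$$\limsup_j\ \max_{z\in H_j}J_{cf(z)}\big(\widetilde\Delta_j(z)_p\big)\le1. \tag{5.1}$$

Suppose that $(z_n,\Delta_n(z_n))\to(z,g)$ along a subsequence. By (5.1) and Lemma 4.1(a), $J_{cf(z)}(g_p)\le1$ for every $p$. So $g\in\Gamma^+_{cf(z)}$ by Lemma 2.2(a). For each $\alpha<1$, Lemma 2.2(b) then shows that $g^\alpha\in\Gamma^+_{cf(z_n)}$ eventually. The distance from $\Delta_n(z_n)$ to $\Gamma^+_{cf(z_n)}$ therefore tends to $0$ along the subsequence. Part (ii) follows from Lemma 4.1(b). $\square$

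## 6. Proof of Theorem 3

For a sample $Y$ of size $n$, write $\Delta^Y(z)$ for its increments with bandwidth $h_n$. Fix an enumeration of $\mathcal D^+$.

**Lemma 6.1.** *Fix $l\ge1$. For each of the two properties below and for all large $n$, there is a $\lfloor\kappa\log n\rfloor$-wise independent sample $Y$ of size $n$ from $P$ that has this property with probability at least $1-2^{-l}$.*

*$(A_l)$ For every $z\in H$, there is a grid of mesh $2^{-l}$ whose cubes $B\subset[0,1)^d$ satisfy*
$$cf(z)\sum_B\lambda(B)\,\theta_0\Big(\frac{\Delta^Y(z)(B)}{\lambda(B)}\Big)\le\frac\kappa2+\frac1l. \tag{6.1}$$

*$(B_l)$ For each of the first $l$ pairs $(z,g)\in\mathcal D^+$, there is $z'\in H$ with $|z'-z|+\|\Delta^Y(z')-g\|\le1/l$.*

**Proof.** For $(A_l)$, tile $\mathbb R^d$ by cells of side $2^{-l}h_n^{1/d}$. Let $W(z)$ be the set of cells contained in $z+h_n^{1/d}[0,1)^d$. Let $\mathcal W$ be the family of distinct sets $W(z)$, $z\in H$, and let $V$ be their union. The hypotheses of Proposition 3.2 hold with $D$ depending only on $l$ and $d$. Apply it with $\epsilon=2^{-l-1}$ and the means of Lemma 3.4, and then apply that lemma.

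Uniformly over $i\in W(z)$, we have $L_i=(1+o(1))cf(z)2^{-ld}\log n$. On the event (3.1), the ratios $X_i/L_i$ are bounded. Thus (6.1) follows from the uniform continuity of $\theta_0$.

For $(B_l)$, note that monotonicity in $t$ gives
$$J_a(g)=\inf_{t>0}\Big\{\kappa t+a\int_t^\infty\Theta_s(g)\,ds\Big\}.$$
For each of the $l$ pairs, choose $t>0$ for which the expression in braces, with $a=cf(z)$, is less than $1$. Choose $p$ so large that each pair satisfies $g=g_p$ and $d2^{-p}\sup g'<1/(2l)$.

Assign to each pair $\lfloor n/\log^2n\rfloor$ cubes of volume $h_n$, all of them disjoint. Their total volume tends to $0$, so they can be placed within distance $o(1)$ of the corresponding point $z$. Divide each cube into $2^{pd}$ cells, and apply Proposition 3.3 with the values of $g'$ as the $u_i$. The cubes realise their targets independently, each with probability at least $n^{-1+\delta}$ for some $\delta>0$. So, with probability tending to $1$, every target is realised in some cube. Lemma 3.4 and (2.3) give $(B_l)$. $\square$

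Choose integers $0=m_0<m_1<\cdots$ such that $m_{l-1}\le(\log m_l)/l$ and Lemma 6.1 applies to $l$ and $n=m_l$. Take mutually independent samples $Y^l$ of size $m_l$, using $(A_l)$ for odd $l$ and $(B_l)$ for even $l$. Set
$$Z_i:=Y_i^l\qquad\text{for }m_{l-1}<i\le m_l.$$
A block that meets $\{i\ge m\}$ has $m_l\ge m$, and the blocks are independent. Hence (Hκ) holds. Moreover
$$\sup_{z\in H}\|\Delta_{m_l}(z)-\Delta^{Y^l}(z)\|=O(1/l).$$
By the Borel–Cantelli lemma, almost surely $Y^l$ has its prescribed property for all large $l$.

Along the $m_l$ with even $l$, statement (i) for $\Gamma^+$ follows from $(B_l)$ and Lemma 2.2(c). Statement (ii) is given by Theorem 2.

Along the $m_l$ with odd $l$, statement (i) for $\Gamma^-$ is given by Theorem 2. To prove (ii), suppose that $(z_l,\Delta_{m_l}(z_l))\to(z,g)$ along a subsequence of odd $l$, and put $a:=cf(z)$. By §5, $J_a(g)\le1$. In particular, $g$ has a density.

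Fix $p$. For $A\in\mathcal A_p$, let $A^{(l)}$ be the union of the cubes $B\subset A$ that appear in (6.1) at $z_l$. This is a box, and $\lambda(A\setminus A^{(l)})\to0$. Hence $\Delta^{Y^l}(z_l)(A^{(l)})\to g(A)$. Applying Jensen's inequality on each $A^{(l)}$ in (6.1) and passing to the limit, we get $2a\Theta_0(g_p)\le\kappa$.

By Lemma 2.2(a), $2a\Theta_0(g)\le\kappa$. The truncation in $J_a(g)$ is then inactive, so $aI(g)=J_a(g)\le1$ and $g\in\Gamma_a^-$. By convexity, for each $\alpha<1$ we eventually have $g^\alpha\in\Gamma^-_{cf(z_l)}$. Lemma 4.1(b) now gives (ii). $\square$

## 7. Proof of the corollaries

**Lemma 7.1.** *The function $\kappa^*$ is nondecreasing, and $\kappa^*(a)=\max_{g\in\Gamma_a}a\Theta_0(g)$. The maximum is attained at some $g$ with bounded density and $aI(g)=1$.*

**Proof.** We have $\theta_0(u)\le2(\sqrt u-1)^2\le2h(u)$, so $a\Theta_0\le2$ on $\Gamma_a$. For $a\ge1$, equality holds when $g'=0$ on a set of measure $1/a$ and $g'=1$ elsewhere.

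Let $w\ge u_*$, $\mu:=1/\log w$ and $b:=\mu(w-1)-2$. Since $w\ge4\log w$, we have $b\ge2-\mu>0$, and $b=2-\mu$ when $w=u_*$. On $[0,4]$,
$$\theta_0\le2\min\{1,h\}\le\mu h+2-\mu.$$
On $[4,\infty)$, the concave function $\theta_0-\mu h$ attains its maximum $b$ at $w$. Therefore $\theta_0\le\mu h+b$ everywhere, and $a\Theta_0\le\mu+ab$ on $\Gamma_a$.

For $a\le a_*$, equality holds with $w=u_a$ and $g'\equiv u_a$. For $a_*\le a\le1$, it holds with $w=u_*$ and a density taking the values $0$ and $u_*$, in proportions such that $aI(g)=1$. This gives the formula for $\kappa^*$. It also exhibits $\kappa^*$ as a minimum of nondecreasing functions of $a$. $\square$

**Proof of Corollary 1.** Put $a_-:=c\min_Hf$. If $\kappa\ge2\kappa^*(a_-)$, then $\Gamma_{cf(z)}\subset\Gamma_{a_-}=\Gamma^-_{a_-}$ for all $z\in H$, and Theorem 2 gives (i). Otherwise, Lemma 7.1 provides an element of $\Gamma_{a_-}$ outside the closed set $\Gamma^-_{a_-}=\bigcup_{z\in H}\Gamma^-_{cf(z)}$. Then (i) fails along the first subsequence of Theorem 3.

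For (ii), we claim that $\Gamma_a^+=\Gamma_a$ if and only if $\kappa\ge\kappa^*(a)$.

Let $\kappa\ge\kappa^*(a)$, and suppose that $J_a(g)\le1<aI(g)$. As $I(g)<\infty$, there is $\alpha<1$ with $aI(g^\alpha)=1$. Lemma 7.1 gives $a\Theta_0(g^\alpha)\le\kappa$, so $J_a(g^\alpha)=1$. This contradicts Lemma 2.2(b).

If $\kappa<\kappa^*(a)$, the maximiser $g$ of Lemma 7.1 satisfies $a\Theta_t(g)>\kappa$ for small $t$. Hence $J_a(g)<aI(g)=1$. Changing $g'$ to a large constant on a set of small enough positive measure produces an element of $\Gamma_a^+\setminus\Gamma_a$. This proves the claim.

If $\kappa\ge\kappa^*(c\max_Hf)$, the claim and Theorem 2 give (ii). Otherwise there are $z\in H$ and $g\in\Gamma^+_{cf(z)}\setminus\Gamma_{cf(z)}$. Along the second subsequence of Theorem 3, we can find $z_n\to z$ with $\Delta_n(z_n)\to g$. Since $\{(a,g):g\in\Gamma_a\}$ is closed, (ii) fails. $\square$

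**Proof of Corollary 2.** The zero measure has $I(0)=1$ and $\Theta_0(0)=2$. For $c<\kappa/4$, Proposition 4.2 with $g=0$ therefore provides an empty cube of volume $c\log n/n$ with probability tending to $1$.

Now take $c>\kappa/4$ and $h_n=c\log n/n$. An empty cube of volume $h_n$ would make the left side of (6.1) at least $2c(1-2^{-l})^d$. For large $l$ this exceeds $\kappa/2+1/l$, so $(A_l)$ implies $V_n\le c\log n/n$. It remains to let $c\downarrow\kappa/4$ and $l\to\infty$ sufficiently slowly with $n$ in Lemma 6.1. $\square$

## References

[1] N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88 (2003), 107–110.

[2] I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

[3] D. Berend, P. A. Ernst, A. Kontorovich and R. Kumar. Exact expressions for the maximal probability that all $k$-wise independent bits are 1. arXiv:2407.18688.

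[4] M. Bun and T. Steinke. Weighted polynomial approximations: limits for learning and pseudorandomness. arXiv:1412.2457.

[5] P. Deheuvels and D. M. Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* 20 (1992), 1248–1287.

[6] R. L. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2* 177 (1996), 59–81.

[7] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23 (1970), 103–111.

[8] S. Janson. Maximal spacings in several dimensions. *Ann. Probab.* 15 (1987), 274–280.

[9] H. N. Mhaskar and E. B. Saff. Where does the $L^p$-norm of a weighted polynomial live? *Trans. Amer. Math. Soc.* 303 (1987), 109–124.

[10] R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures Algorithms* 38 (2011), 502–525.

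[11] J. P. Schmidt, A. Siegel and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* 8 (1995), 223–250.

[12] K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611.

[13] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[14] D. Varron. A nonstandard uniform functional limit law for the increments of the multivariate empirical distribution function. arXiv:1201.5515.
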